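\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bs}{B^\star}
\newcommand{\Bt}{\tilde B}
\newcommand{\Bh}{\hat B}
\newcommand{\Ah}{\hat A}
\newcommand{\Ss}{\Sigma^\star}
\newcommand{\Os}{\Omega^\star}
\newcommand{\Oh}{\hat\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Varying Index Coefficient Models via Stein's Identity:\\ A Short Proof of the Recovery Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error bounds of Na, Yang, Wang and Kolar for sparse and low-rank estimation in the varying index coefficient model. We derive their three heavy-tailed recovery results from one deviation lemma and one thresholding lemma, each proved in a few lines. The argument needs no bias--variance decomposition, Bernstein inequality, Lieb concavity theorem or cone condition, and it gives smaller constants for the same estimators. The sparse vector theorem is obtained as stated. The two matrix theorems are false as printed, as we show by example. We prove them under their original model assumptions with a corrected penalty level, and we recover the printed penalty level under the conditions that the original proofs use tacitly.
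\end{abstract}

\section{Introduction}

The subject of this paper is the varying index coefficient model of \citet{MS},
\begin{equation}\label{model}
y=\sum_{j=1}^{d_2}z_j\,f_j(\langle x,\beta_j^\star\rangle)+\epsilon,\qquad \E[\epsilon\mid x,z]=0 .
\end{equation}
Here $x\in\R^{d_1}$ and $z\in\R^{d_2}$ are covariates, the links $f_j$ are unknown, and each $\beta_j^\star$ is a unit vector with positive first coordinate. From $n$ independent observations one wishes to learn $\Bs=(\beta_1^\star,\dots,\beta_{d_2}^\star)$, which is sparse or has low rank.

\citet{NYWK}, abbreviated NYWK below, do this without estimating the links and with only four or six moments. Their main results treat a sparse vector (Theorem~7), a low-rank matrix (Theorem~9) and a sparse matrix (Theorem~13). In the sparse cases they bound a truncation bias and then apply Bernstein's inequality. In the low-rank case they quote a deviation bound of \citet{Min}, whose proof rests on the concavity theorem of \citet{Lieb}. Each proof ends with a basic inequality and a cone condition. This leads us to ask:

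\emph{Can all three results be proved from first principles by one short argument?}

They can. Both truncations used by NYWK satisfy a pointwise inequality of the form
\[
\exp(\text{truncated variable})\le 1+\text{original variable}+\text{quadratic term},
\]
and such an inequality gives concentration directly around the mean of the original variable. Thresholding above the noise level then cannot enlarge the support or the rank, so the error bounds follow by counting.

\medskip\noindent{\bf Main Contributions.} There are three. First, we show that the separate hard truncation of three factors obeys an inequality of the above form, which removes the bias analysis and Bernstein's inequality. Second, we replace Lieb's theorem by the one-line chain \eqref{chain}, which joins the Golden--Thompson inequality to a tangent-line bound. Third, we identify and repair three invalid steps in the published matrix theorems. Apart from textbook analysis and linear algebra, we use only Stein's identity and, in the low-rank case alone, Golden--Thompson. Appendix~\ref{app:classical} proves each in a paragraph.

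\medskip\noindent{\bf Related Work.} The estimators of NYWK extend those of \citet{YBL} for single-index models. \citet{LTZ} later changed the truncation so that four moments suffice in the sparse case. \citet{LKL} use the same kind of low-rank estimator for bandits, again building on Minsker's work. We keep the estimators of NYWK unchanged.

Controlling a truncated variable through its exponential is the idea of \citet{Cat}. The closest earlier argument is its matrix version in \citet[Lemma~3.1 and Corollary~3.1]{Min}, and the statement of our Lemma~\ref{lem:soft} is his. His proof follows \citet{Tro} in applying Lieb's theorem and then bounds a matrix logarithm by a linear function. We reach the linear bound without passing through the logarithm. Removing one summand at a time by Golden--Thompson is due to \citet{AW}, and \citet{Oli} added a compensating term in the exponent. Our tangent-line bound is Klein's inequality. We have not seen these steps combined as in \eqref{chain}, but each of them is classical.

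The thresholding lemma is also made of known observations. For support inclusion see \citet{YLR}, and for the rank of a thresholded matrix see \citet{BSW} and \citet{KLT}.

\medskip\noindent{\bf Notations:} For a matrix, $\|\cdot\|_p$ is the induced norm, so $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{\max}$ and $\|\cdot\|_{1,1}$ for the maximum and the sum of the absolute entries. Functions of a symmetric matrix act on its eigenvalues, and $\preceq$ is the semidefinite order. A statement containing $\pm$ is made for both signs. We set $d=d_1+d_2$.

\section{Estimation via Stein's Identity}

This section recalls the moment equation behind the estimators. Let $p$ be the density of $x$ and let $S=-\nabla\log p(x)$ be its score.

\begin{assumption}[Regularity]\label{ass:reg}
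The covariates $x$ and $z$ are independent, with $\E z_j=0$ and $\E z_j^2=1$. The density $p$ is positive, differentiable and vanishes at infinity. Each $f_j$ is differentiable, both $f_j(\langle x,\beta_j^\star\rangle)S$ and $f_j'(\langle x,\beta_j^\star\rangle)$ are integrable, and $\mu_j=\E f_j'(\langle x,\beta_j^\star\rangle)\ne0$.
\end{assumption}

For such a density, Stein's identity \citep{Stein} states that
\begin{equation}\label{stein}
\E[g(x)S]=\E\nabla g(x)
\end{equation}
whenever $g$ is differentiable and both integrands are integrable. Put $\tilde\beta_j=\mu_j\beta_j^\star$ and $\Bt=(\tilde\beta_1,\dots,\tilde\beta_{d_2})$. As in NYWK, the target is $\Bt$. It has the support and rank of $\Bs$ and determines $\Bs$ by normalization.

Let $V=ySz^\top$, $\Ss=\E zz^\top$ and $\Os=(\Ss)^{-1}$. Independence and \eqref{stein} give
\begin{equation}\label{moment}
A:=\E V=\sum_j\E[f_j(\langle x,\beta_j^\star\rangle)S]\;\E[z_jz^\top]=\Bt\Ss .
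\end{equation}
Given estimates $\Ah$ of $A$ and $\Oh$ of $\Os$, one therefore sets $G=\Ah\Oh$ and
\begin{equation}\label{est}
\Bh=\arg\min_B\big\{\|B\|_F^2-2\langle G,B\rangle+\lambda\|B\|\big\},
\end{equation}
where the penalty norm is $\|\cdot\|_{1,1}$ or $\|\cdot\|_*$. The error of $G$ is
\begin{equation}\label{split}
G-\Bt=(\Ah-A)\Oh+A(\Oh-\Os).
\end{equation}

\section{Overview of Results}

We now state the moment condition and the two lemmas that carry the proof. Table~\ref{tab} compares the resulting bounds with the published ones. The failure probabilities are identical.

\begin{assumption}[Moments of order $p$]\label{ass:mom}
Each of $\E y^p$, $\E S_j^p$ and $\E z_k^p$ is at most $M_p$, for all $j$ and $k$.
\end{assumption}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Setting & $p$ & Norms & NYWK & This paper\\
\hline
Sparse vector & 6 & $\ell_2$, $\ell_1$ & $\frac32\sqrt s\,\lambda$, \ $6s\lambda$ & $\sqrt s\,\lambda$, \ $s\lambda$\\
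Low-rank matrix & 4 & Frobenius, nuclear & $3\sqrt r\,\lambda$, \ $24r\lambda$ & $\sqrt{2r}\,\lambda$, \ $2r\lambda$\\
Sparse matrix & 6 & Frobenius, $\ell_{1,1}$ & $2\sqrt{sd_2}\,\lambda$, \ $8sd_2\lambda$ & $\sqrt{sd_2}\,\lambda$, \ $sd_2\lambda$\\
\hline
\end{tabular}
\caption{Error bounds in terms of the penalty level.}\label{tab}
\end{table}

\begin{lemma}[Deviation]\label{lem:dev}
Let $\bar Y$ be the average of $n$ independent copies of a random symmetric $m\times m$ matrix $Y$. Suppose that
\[
\E e^{\pm\theta Y}\preceq I\pm\theta C+\theta^2vI
\]
for a fixed symmetric matrix $C$ and numbers $\theta>0$, $v\ge0$. Then, for every $u>0$,
\[
P\Big(\|\bar Y-C\|_2>\theta v+\frac{u}{n\theta}\Big)\le2me^{-u}.
\]
\end{lemma}

The matrix $C$ need not be the mean of $Y$. This is why no bias has to be estimated.

\begin{lemma}[Thresholding]\label{lem:thr}
Let $G$ and $\Bt$ be any matrices of equal size, and define $\Bh$ by \eqref{est}.
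\begin{enumerate}
\item[(i)] For the penalty $\|\cdot\|_{1,1}$: if $\|G-\Bt\|_{\max}\le\lambda/2$ and $\Bt$ has at most $N$ nonzero entries, then $\|\Bh-\Bt\|_F\le\sqrt N\lambda$ and $\|\Bh-\Bt\|_{1,1}\le N\lambda$.
\item[(ii)] For the penalty $\|\cdot\|_*$: if $\|G-\Bt\|_2\le\lambda/2$ and $\rank\Bt\le r$, then $\|\Bh-\Bt\|_F\le\sqrt{2r}\,\lambda$ and $\|\Bh-\Bt\|_*\le2r\lambda$.
\end{enumerate}
\end{lemma}

As in the original theorems, the accuracy of $\Oh$ is a hypothesis. We do not revisit the auxiliary results of NYWK on particular precision estimators or their Gaussian warm-up.

\section{Sparse Vector Recovery}

We begin with hard truncation. Let $L=\log(d_1d_2)$, where $d_1d_2\ge2$ since otherwise the sparse theorems are vacuous, and set
\[
\tau=\tfrac12(M_6n/L)^{1/6},\qquad \delta_1=19\sqrt{M_6L/n}.
\]
Write $\check t=t\,\mathbf 1\{|t|\le\tau\}$, coordinatewise for vectors. Indexing observations by superscripts, define
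\begin{equation}\label{hard}
\Ah=\frac1n\sum_{i=1}^n\check y^{(i)}\check S^{(i)}(\check z^{(i)})^\top .
\end{equation}
The estimator $\hat\beta_k$ is \eqref{est} with the $\ell_1$ penalty at level $\lambda_k$ and with $G$ equal to the $k$th column of $\Ah$.

\begin{theorem}[Sparse vector]\label{thm:vec}
Let Assumptions~\ref{ass:reg} and~\ref{ass:mom} hold with $p=6$. Suppose that $\E z_jz_k=0$ for $j\ne k$, and that $\|\beta_k^\star\|_0\le s$ and $\lambda_k\ge2\delta_1$ for all $k$. Then, with probability at least $1-2/(d_1d_2)^2$,
\[
\|\hat\beta_k-\tilde\beta_k\|_2\le\sqrt s\,\lambda_k\quad\text{and}\quad\|\hat\beta_k-\tilde\beta_k\|_1\le s\lambda_k\qquad\text{for all }k.
\]
\end{theorem}

The choice $\lambda_k=4\delta_1=76\sqrt{M_6L/n}$ gives Theorem~7 of NYWK with smaller constants. The only probabilistic input is the next lemma, which allows any $\Ss$.

\begin{lemma}\label{lem:hard}
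Under Assumption~\ref{ass:mom} with $p=6$, the estimate \eqref{hard} satisfies $\|\Ah-A\|_{\max}\le\delta_1$ with probability at least $1-2/(d_1d_2)^2$.
\end{lemma}

\section{Low-rank Matrix Recovery}

We turn to soft truncation. Let $\phi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, and let $\Phi(V)$ be the upper right block of $\phi(X)$, where $X=\left(\begin{smallmatrix}0&V\\V^\top&0\end{smallmatrix}\right)$. For $\kappa>0$ define
\begin{equation}\label{soft}
\Ah=\frac1{n\kappa}\sum_{i=1}^n\Phi(\kappa V^{(i)}).
\end{equation}
The estimator $\Bh$ is \eqref{est} with $G=\Ah\Oh$ and the nuclear penalty. Put
\begin{gather*}
\sigma^2=\|\E VV^\top\|_2\vee\|\E V^\top V\|_2,\qquad \delta_2=\frac{\kappa\sigma^2}2+\frac{3\log d}{n\kappa},\\
K=\|\Ss\|_2\vee\|\Os\|_2,\qquad a=K\max_j|\mu_j|\,\|\Bs\|_2 .
\end{gather*}
Four moments make $\sigma^2$ finite, by Cauchy--Schwarz and the independence of $x$ and $z$.

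\begin{theorem}[Low-rank matrix]\label{thm:low}
Let Assumptions~\ref{ass:reg} and~\ref{ass:mom} hold with $p=4$. Suppose that $\rank\Bs\le r$ and $P(\|\Oh-\Os\|_2\le\cH)\ge1-\cP$. If
\[
\lambda\ge2(K\delta_2+a\cH+\delta_2\cH),
\]
then, with probability at least $1-2/d^2-\cP$,
\[
\|\Bh-\Bt\|_F\le\sqrt{2r}\,\lambda\quad\text{and}\quad\|\Bh-\Bt\|_*\le2r\lambda .
\]
\end{theorem}

Here the probabilistic input is the following.

\begin{lemma}\label{lem:soft}
If $\sigma^2<\infty$, the estimate \eqref{soft} satisfies $\|\Ah-A\|_2\le\delta_2$ with probability at least $1-2/d^2$.
\end{lemma}

We next specialize to the tuning printed in Theorem~9 of NYWK.

\begin{corollary}\label{cor:low}
Let $\bar\delta=4M_4^{3/4}\sqrt{d\log d/n}$. Theorem~\ref{thm:low} holds with
\[
\kappa=\sqrt{\frac{2\log d}{ndM_4^{3/2}}},\qquad\lambda\ge4(K\bar\delta+a\cH),
\]
provided that {\rm(a)} $\sigma^2\le2dM_4^{3/2}$ and {\rm(b)} $\bar\delta\cH\le K\bar\delta+a\cH$. Condition {\rm(a)} holds if $\E\langle S,u\rangle^4$ and $\E\langle z,v\rangle^4$ are at most $4M_4$ for all unit vectors $u,v$, and in particular if $x$ and $z$ have independent coordinates. Condition {\rm(b)} holds if $\cH\le K$.
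\end{corollary}

The original proof uses both conditions without stating them. Its Lemma~10 bounds $\E\langle S,u\rangle^4$ by $M_4$, omitting mixed moments that need not vanish. Later it discards the product $\bar\delta\cH$ as being of smaller order, and (b) says only that this product does not exceed the terms retained. Neither condition can be deleted (Examples~1 and~2 in Appendix~\ref{app:ex}).

\section{Sparse Matrix Recovery}

Finally, let $\Bh$ be \eqref{est} with the penalty $\|\cdot\|_{1,1}$ and $G=\Ah\Oh$, where $\Ah$ is given by \eqref{hard}.

\begin{theorem}[Sparse matrix]\label{thm:mat}
Let Assumptions~\ref{ass:reg} and~\ref{ass:mom} hold with $p=6$, and let $\Bs$ have at most $N$ nonzero entries. Suppose that $P(\|\Oh-\Os\|_{\max}\le\cH,\ \|\Oh\|_1\le R)\ge1-\cP$. If
\[
\lambda\ge2\big(R\delta_1+\|\Bt\Ss\|_\infty\cH\big),
\]
then, with probability at least $1-2/(d_1d_2)^2-\cP$,
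\[
\|\Bh-\Bt\|_F\le\sqrt N\lambda\quad\text{and}\quad\|\Bh-\Bt\|_{1,1}\le N\lambda .
\]
\end{theorem}

Column sparsity is the case $N=sd_2$, and full sparsity is $N=s$. The bound $R$ is not an extra assumption, because $R=\|\Os\|_1+d_2\cH$ is always available.

Theorem~13 of NYWK takes $\lambda\ge4(\|\Os\|_1\delta_1+b\cH)$ with $b=\max_j|\mu_j|\,\|\Bs\Ss\|_\infty$. Our theorem covers this choice when $R\le2\|\Os\|_1$ and $\|\Bt\Ss\|_\infty\le2b$. These two conditions match two steps of the original proof, which again drops a product of errors and also asserts that $\|\Bt\Ss\|_\infty\le b$. That assertion holds if $\Ss=I$ or if all $\mu_j$ are equal, but not in general. Neither condition can be deleted (Examples~2 and~3).

\section{Conclusion}

The three recovery bounds have a common short proof: a pointwise exponential inequality, Markov's inequality, and a count of nonzero entries or singular values. The sparse cases use only scalar inequalities, and the low-rank case adds the chain \eqref{chain}. Because no term is discarded, the proof also shows what the matrix results require of the covariates and of the precision estimate.

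\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:dev}}

Put $D=\theta C+\theta^2vI$. For every fixed symmetric $H$,
\begin{equation}\label{chain}
\E\tr e^{H+\theta Y}\ \le\ \tr\big(e^H\,\E e^{\theta Y}\big)\ \le\ \tr\big(e^H(I+D)\big)\ \le\ \tr e^{H+D}.
\end{equation}
The first step is the Golden--Thompson inequality, $\tr e^{H+Z}\le\tr(e^He^Z)$ for symmetric $H$ and $Z$ \citep{Gol,Tho}. The second is the hypothesis. For the third, work in an orthonormal basis in which $H$ is diagonal. Jensen's inequality over the eigenvalues of $H+D$ gives $(e^{H+D})_{jj}\ge e^{H_{jj}+D_{jj}}\ge e^{H_{jj}}(1+D_{jj})$, and we sum over $j$. When $m=1$, the chain uses only $1+t\le e^t$.

Let $T_k=\sum_{i\le k}(\theta Y^{(i)}-D)$. Conditioning on the first $k-1$ observations and taking $H=T_{k-1}-D$ gives $\E\tr e^{T_k}\le\E\tr e^{T_{k-1}}$. Hence $\E\tr e^{T_n}\le\tr I=m$. By Markov's inequality, the largest eigenvalue of $T_n=n\theta(\bar Y-C-\theta vI)$ exceeds $u$ with probability at most $me^{-u}$. Repeat with $(-Y,-C)$. \qed

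\subsection{Proof of Lemma~\ref{lem:thr}}

The minimizer in \eqref{est} is the usual soft threshold: each entry of $G$ in case (i), or each singular value in case (ii), moves toward zero by $\lambda/2$ and stops at zero.\footnote{If $T$ is this threshold, the objective equals $\|B-T\|_F^2-\|T\|_F^2+(\lambda\|B\|-2\langle G-T,B\rangle)$. The last bracket vanishes at $B=T$, and it is nonnegative because $G-T$ has dual norm at most $\lambda/2$.}

(i) Outside $\supp\Bt$ we have $|G_{jk}|\le\lambda/2$, so $\Bh_{jk}=0$. Thus $\Bh-\Bt$ has at most $N$ nonzero entries. Each has size at most $\|\Bh-G\|_{\max}+\|G-\Bt\|_{\max}\le\lambda$.

(ii) On $\ker\Bt$, which has codimension at most $r$, the norm of $G$ is at most $\lambda/2$. So at most $r$ singular values of $G$ exceed $\lambda/2$, and $\rank\Bh\le r$. Thus $\Bh-\Bt$ has at most $2r$ nonzero singular values. Each is at most $\|\Bh-G\|_2+\|G-\Bt\|_2\le\lambda$. \qed

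\subsection{Proof of Lemma~\ref{lem:hard}}

Fix $j,k$. Put $w=yS_jz_k$, $Y=\check y\check S_j\check z_k$, $U=\max(|y|,|S_j|,|z_k|)^3\ge|w|$ and $\theta=\tau^{-3}$. Then
\[
e^{\pm\theta Y}\le1\pm\theta w+\theta^2|w|U .
\]
Indeed, if $\theta U\le1$, then $Y=w$ and we use $e^t\le1+t+t^2$ for $|t|\le1$. If $\theta U>1$, then $Y=0$ and $\theta^2|w|U\ge\theta|w|$.

By the arithmetic--geometric mean inequality, $|w|U\le\frac12(w^2+U^2)\le\frac23(y^6+S_j^6+z_k^6)$. So Lemma~\ref{lem:dev} applies with $m=1$, $C=\E w=A_{jk}$ and $v=2M_6$. Take $u=3L$. Since $\theta=8\sqrt{L/(M_6n)}$,
\[
|\Ah_{jk}-A_{jk}|\le2M_6\theta+\frac{3L}{n\theta}=\Big(16+\frac38\Big)\sqrt{\frac{M_6L}n}\le\delta_1
\]
except with probability $2/(d_1d_2)^3$. Take a union bound over the $d_1d_2$ entries. \qed

\subsection{Proof of Lemma~\ref{lem:soft}}

We have $e^{\phi(t)}\le1+t+t^2/2$. This is an equality for $t\ge0$, and for $t<0$ it follows from $(1+t+t^2/2)(1-t+t^2/2)=1+t^4/4$. As $\phi$ is odd, $Y=\phi(\kappa X)/\kappa$ satisfies
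\[
e^{\pm\kappa Y}\preceq I\pm\kappa X+\kappa^2X^2/2 .
\]
Also $X^2=\operatorname{diag}(VV^\top,V^\top V)$, so $\E X^2\preceq\sigma^2I$. Lemma~\ref{lem:dev} with $m=d$, $\theta=\kappa$, $C=\E X$, $v=\sigma^2/2$ and $u=3\log d$ gives $\|\bar Y-\E X\|_2\le\delta_2$ except with probability $2/d^2$. Finally, $\Ah-A$ is a block of $\bar Y-\E X$. \qed

\section{Proofs of Theorems and Corollary}

\subsection{Proof of Theorem~\ref{thm:vec}}

Here $\Ss=I$, so $A=\Bt$ by \eqref{moment}. On the event of Lemma~\ref{lem:hard}, apply Lemma~\ref{lem:thr}(i) to each column. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

By \eqref{moment}, $\|A\|_2\le a$. With the stated probability, \eqref{split} and Lemma~\ref{lem:soft} give $\|G-\Bt\|_2\le\delta_2(K+\cH)+a\cH\le\lambda/2$. Apply Lemma~\ref{lem:thr}(ii). \qed

\subsection{Proof of Corollary~\ref{cor:low}}

Under (a), substituting $\kappa$ gives $\delta_2\le(5/\sqrt2)M_4^{3/4}\sqrt{d\log d/n}\le\bar\delta$. Then (b) gives $2(K\delta_2+a\cH+\delta_2\cH)\le4(K\bar\delta+a\cH)$, so Theorem~\ref{thm:low} applies.

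Now assume the directional moment bounds. By Cauchy--Schwarz, independence and $\E\|z\|_2^4\le d_2^2M_4$,
\[
u^\top\E[VV^\top]u=\E\big[y^2\|z\|_2^2\langle S,u\rangle^2\big]\le\big(\E y^4\;\E\|z\|_2^4\;\E\langle S,u\rangle^4\big)^{1/2}\le2d_2M_4^{3/2}.
\]
Exchanging $S$ and $z$ completes (a). If $x$ has independent coordinates, so does $S$, and $\E S=0$ by \eqref{stein}. Expanding the fourth power then gives $\E\langle S,u\rangle^4\le3M_4$, and likewise for $z$. \qed

\subsection{Proof of Theorem~\ref{thm:mat}}

With the stated probability, \eqref{split} and Lemma~\ref{lem:hard} give
\[
\|G-\Bt\|_{\max}\le\|\Ah-A\|_{\max}\|\Oh\|_1+\|A\|_\infty\|\Oh-\Os\|_{\max}\le\lambda/2 .
\]
Apply Lemma~\ref{lem:thr}(i). \qed

\section{Counterexamples to the Printed Matrix Statements}\label{app:ex}

These examples are not used in the proofs above. In each, $\epsilon=0$ and $\lambda$ is the smallest value that NYWK allow.

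\paragraph{Example 1: a correlated score (their Theorem 9 and Corollary 11).}
Let $d_1=d_2=m$, $z\sim N(0,I)$ and $x\sim N(0,\Gamma^{-1})$, where $\Gamma=(I+\mathbf 1\mathbf 1^\top)/2$. Then $S\sim N(0,\Gamma)$. Take $\beta_j^\star=e_1$, $f_j(t)=t/\sqrt m$ and $\Oh=I$. With $u=\mathbf 1/\sqrt m$ we have $y=x_1\langle u,z\rangle$ and $\E x_1^2=2m/(m+1)$. All printed hypotheses hold with $M_4=36$, $K=r=1$ and $\cH=\cP=0$.

Let $\Pi$ be the projection onto $u^\perp$. Since $\Pi z$ is independent of $(y,S)$, the vector $\Pi V^\top u=y\langle u,S\rangle\Pi z$ has mean zero and covariance $c\Pi$. By joint normality,
\[
c=\E[x_1^2\langle u,S\rangle^2]\ge\E x_1^2\;\E\langle u,S\rangle^2=m .
\]
Fix $m$ and let $n\to\infty$. Since $|\phi(t)-t|\le|t|^3/6$ and $\kappa^2=O(1/n)$, the matrix $\Ah$ differs from the sample mean of $V$ by $O_P(1/n)$. Hence $n\|\Pi(\Ah-A)^\top u\|_2^2$ converges in law to $c\chi^2_{m-1}$.

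The claimed bound $\|\Bh-\Bt\|_F\le3\lambda$ forces $\|\Ah-A\|_2\le7\lambda/2$, and $n\lambda^2$ is an absolute constant times $m\log(2m)$. So the limit superior of the probability of that bound is at most $P(\chi^2_{m-1}\le C_0\log(2m))$, with $C_0$ absolute. This tends to zero as $m$ grows, whereas the claimed probability tends to one.

\paragraph{Example 2: the discarded product (their Theorems 9 and 13).}
Let $d_1=2$, $d_2=1$, $x\sim N(0,I)$, and let $z$ be a uniform sign. For $h\ge1$ take $\beta_1^\star=e_1$, $f_1(t)=1+t/h$ and $\Oh=1+h$. We may use $M_4=M_6=100$, $\cH=h$ and $\cP=0$. Then $a=b=1/h$, so neither printed penalty depends on $h$.

Fix a large $n$ and let $h\to\infty$. Under either truncation, $\Ah$ converges almost surely to the corresponding truncated mean of the $x^{(i)}$. This limit is nonzero with probability above $0.9$, and on that event $\|\Bh\|_F\to\infty$. Both theorems claim a bound independent of $h$ with probability at least $1/2$.

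\paragraph{Example 3: cancellation in $\Bs\Ss$ (their Theorem 13).}
Let $d_1=1$, $d_2=2$, $x\sim N(0,1)$, and let $z$ be a standardized Gaussian pair with correlation $-0.99$. Take $\Bs=(1,1)$, $f_1(t)=t$, $f_2(t)=-t$ and $\Oh=\Os+I$. Then $\cH=1$, $\cP=0$, $\|\Oh\|_1\le2\|\Os\|_1$, $b=0.02$ and $A=1.99\,(1,-1)$. As $n\to\infty$ we have $\lambda\to0.08$ and, in probability, $G\to2.99\,(1,-1)$. So $\|\Bh-\Bt\|_F\to1.95\sqrt2$ in probability. The bound claimed with probability $1/2$ tends to $0.16\sqrt2$.

\section{Two Classical Facts}\label{app:classical}

For completeness we prove the two standard results quoted above.

\paragraph{Stein's identity.}
The function $\partial_j(gp)=(\partial_jg-gS_j)p$ is integrable, and so is $gpS_j$. Both are therefore integrable on almost every line parallel to $e_j$, and on such a line $gp$ has a limit at each end. A nonzero limit would make $S_j=-\partial_j\log p$ integrable near that end, which contradicts $p\to0$. Hence $\partial_j(gp)$ integrates to zero along the line, and Fubini's theorem gives \eqref{stein}.

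\paragraph{The Golden--Thompson inequality.}
This argument is Dyson's, as recorded by \citet{FT}. For a real square matrix $M$, consider all words of length $2q$ in the letters $M$ and $M^\top$. Among those of largest trace, choose $W$ with the most changes of letter, counted cyclically. If two neighbouring letters agree, rotate them to the middle and write $W=PQ$ with halves of length $q$. Since $2\tr W\le\tr PP^\top+\tr Q^\top Q$, both words on the right also have largest trace. On average they have more changes than $W$, a contradiction. So $W$ alternates, and $\tr M^{2q}\le\tr(MM^\top)^q$.

Taking $M=EF$ with $E,F$ symmetric gives $\tr(EF)^{2q}\le\tr(E^2F^2)^q$. Iteration yields $\tr(e^{H/N}e^{Z/N})^N\le\tr(e^He^Z)$ for $N=2^k$. The left side tends to $\tr e^{H+Z}$, because $e^{H/N}e^{Z/N}=I+(H+Z)/N+O(N^{-2})$.

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AW}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

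\bibitem[Bunea et~al.(2011)]{BSW}
F.~Bunea, Y.~She, and M.~Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39:1282--1309, 2011.

\bibitem[Catoni(2012)]{Cat}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185, 2012.

\bibitem[Forrester and Thompson(2014)]{FT}
P.~J. Forrester and C.~J. Thompson. The Golden--Thompson inequality: historical aspects and random matrix applications. arXiv:1408.2008, 2014.

\bibitem[Golden(1965)]{Gol}
S.~Golden. Lower bounds for the Helmholtz function. \emph{Phys. Rev.}, 137:B1127--B1128, 1965.

\bibitem[Koltchinskii et~al.(2011)]{KLT}
V.~Koltchinskii, K.~Lounici, and A.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39:2302--2329, 2011.

\bibitem[Li et~al.(2021)]{LTZ}
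K.~Li, S.~Tang, and L.~Zhang. Robust parameter estimation of regression models under weakened moment assumptions. arXiv:2112.04358, 2021.

\bibitem[Lieb(1973)]{Lieb}
E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 11:267--288, 1973.

\bibitem[Liu et~al.(2026)]{LKL}
Z.~Liu, Y.~Kang, and T.~C.~M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.

\bibitem[Ma and Song(2015)]{MS}
S.~Ma and P.~X.-K. Song. Varying index coefficient models. \emph{J. Amer. Statist. Assoc.}, 110:341--356, 2015.

\bibitem[Minsker(2018)]{Min}
S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46:2871--2903, 2018.

\bibitem[Na et~al.(2019)]{NYWK}
S.~Na, Z.~Yang, Z.~Wang, and M.~Kolar. High-dimensional varying index coefficient models via Stein's identity. \emph{J. Mach. Learn. Res.}, 20:1--44, 2019. arXiv:1810.07128.

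\bibitem[Oliveira(2010)]{Oli}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15:203--212, 2010.

\bibitem[Stein et~al.(2004)]{Stein}
C.~Stein, P.~Diaconis, S.~Holmes, and G.~Reinert. Use of exchangeable pairs in the analysis of simulations. In \emph{Stein's Method}, IMS Lecture Notes 46, pages 1--25, 2004.

\bibitem[Thompson(1965)]{Tho}
C.~J. Thompson. Inequality with applications in statistical mechanics. \emph{J. Math. Phys.}, 6:1812--1813, 1965.

\bibitem[Tropp(2012)]{Tro}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Yang et~al.(2014)]{YLR}
E.~Yang, A.~Lozano, and P.~Ravikumar. Elementary estimators for high-dimensional linear regression. In \emph{ICML}, 2014.

\bibitem[Yang et~al.(2017)]{YBL}
Z.~Yang, K.~Balasubramanian, and H.~Liu. High-dimensional non-Gaussian single index models via thresholded score function estimation. In \emph{ICML}, 2017.

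\end{thebibliography}

\end{document}
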